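# Stacked at what angle? Matrix weights between Stack-SVD and SVD-Stack

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stack-SVD and SVD-Stack estimate a subspace from $M$ noisy low-rank tables. Each starts from the SVD of one large matrix, in which the tables are laid out either vertically or along the diagonal. We ask what the layouts in between achieve. A stack of width $k$ weights each table by a $k\times k$ matrix. For partially aligned signals of total rank $r$ in the proportional regime, we find the detection threshold of every stack, the best threshold at every width, and weights attaining it. Width $r$ reaches the Gaussian information-theoretic limit. Width $k$ needs at most $(r+2)/(k+2)$ times as many samples, which is sharp for all $k\le r$. It also needs at most $(1+\sqrt M)/2$ times as many, which is asymptotically sharp. There are instances where both classical methods recover nothing under any weights, while a wide stack recovers more than $r-3$ of the $r$ dimensions. Finally, choosing scalar weights optimally is NP-hard, and no weighting of three or more tables is optimal for all alignments.

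## 1 Introduction

Tables that record the same features in different batches often carry signals whose singular subspaces overlap without coinciding. Baharav, Nicol, Irizarry and Ma [2] compare two ways of estimating the subspace that these signals span. Stack-SVD takes one SVD of the concatenated tables. SVD-Stack takes an SVD of each table and then merges the singular vectors.

For a fully shared signal, they derive optimal weights for both methods and show that Stack-SVD wins. For partially aligned signals their picture is less complete. The optimal weights of SVD-Stack ignore the alignment [2, Theorem 4], and SVD-Stack can beat every scalar weighting of Stack-SVD [2, Proposition 8]. They find no formula for the best such weighting [2, Section 7.3].

Our starting point is that the two methods belong to one family. For two tables, consider

$$
\begin{pmatrix} X_1&0\\ \cos\phi\,X_2&\sin\phi\,X_2\end{pmatrix}.\tag{1}
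$$

At $\phi=0$ its SVD is Stack-SVD. At $\phi=\pi/2$ its SVD returns the singular vectors of the separate tables, which SVD-Stack then merges. In general we stack Kronecker products $A_i\otimes X_i$, where each $A_i$ has $k$ columns, and call $k$ the *width*. What is the best layout of a given width, and how much is lost by keeping the width small?

Optimal scalar weights for shared components were found in [10, 2], and Bayes limits for symmetric multi-view models in [5]. The closest work is that of Yang, Sen and Lu [17], on several spiked Wigner matrices, and of Du, Hu and Lepsveridze [8], on two views, including rectangular ones. Both assume one spike per view. They linearize message-passing or TAP equations, obtain a particular matrix with Kronecker structure, and show that it reaches the information-theoretic threshold.

The threshold at our largest width specializes to theirs, and tuning the weights to a critical signal is an idea from [8]. Those papers do not optimize over weightings or give a converse for restricted width. We do both, for tables of arbitrary rank. Our contributions are as follows; see also Table 1.

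- We compute the detection threshold of every weighting (Theorem 1) and the best threshold at every width (Theorem 2). The converse covers weights chosen from the data.
- We determine the worst-case cost of a narrow stack, exactly in terms of the rank and asymptotically in terms of the number of tables (Theorem 3).
- We show that deciding whether any scalar weighting detects the signal is NP-hard (Proposition 4). This is an obstruction to the formula missing from [2].
- We show that a weighting which attains the information-theoretic threshold must encode the alignment (Theorem 4). In [8] it is remarked that their way of avoiding the alignment appears to be special to two views. We prove this for stacks of any finite width.

Section 2 sets up the problem. Sections 3 and 4 treat fixed and optimal weightings, Section 5 compares widths, and Section 6 concerns the choice of weights. Proofs are in the appendices.

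| Method | Detects when this exceeds 1 | Result |
|---|---|---|
| SVD-Stack | $\max_i\lVert B_i\rVert^2$ | [2] |
| Unweighted Stack-SVD | $\lVert\sum_iC_i\rVert^2/\sum_ic_i$ | [2] |
| Best scalar weights | $\rho_1=\max_{\lVert z\rVert=1}\sum_i(z^\top B_iz)^2$ | Theorem 2 |
| Best stack of width $k$ | $\rho_k$, defined in (5) | Theorem 2 |
| Best estimator, Gaussian noise | $\rho_\star=\lVert\sum_iB_i\otimes B_i\rVert$ | Theorem 2, Proposition 2 |

*Table 1. Detection thresholds. The matrices $B_i$ and $C_i$ are defined in Section 2.1.*

## 2 Problem formulation

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\mathbb O(a,b)$ for the $a\times b$ matrices with orthonormal columns. PSD means symmetric positive semidefinite. Limits of random quantities are in probability.

### 2.1 Model setup

We use the partially aligned model of [2].

**Assumption 1.** For $i\in[M]$,
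$$X_i=U_i\Theta_i(VR_i)^\top+E_i\in\mathbb R^{n_i\times d},$$
where $U_i\in\mathbb O(n_i,r_i)$, $V\in\mathbb O(d,r)$, $R_i\in\mathbb O(r,r_i)$, and $\Theta_i$ is positive diagonal. The columns of the $R_i$ span $\mathbb R^r$. As $d\to\infty$, the quantities $M,r,R_i,\Theta_i$ stay fixed and $n_i/d\to c_i\in(0,\infty)$.

**Assumption 2.** The entries of the matrices $\sqrt d\,E_i$ are i.i.d. with mean 0, variance 1, and a bounded moment of some order greater than 4.

This is slightly more than the four moments required in [2]. Both assumptions hold throughout. The signal enters our results through the PSD matrices
$$C_i=R_i\Theta_i^2R_i^\top,\qquad B_i=C_i/\sqrt{c_i}.$$
Every PSD tuple with a positive definite sum arises in this way.

### 2.2 Estimators

The stack of the matrices $A_i\otimes X_i$ has Gram matrix
$$\mathcal H(W)=\sum_iW_i\otimes X_i^\top X_i,\qquad W_i=A_i^\top A_i.$$
We therefore define a *weighting of width $k$* to be a tuple $W$ of $k\times k$ PSD matrices, and take $A_i=W_i^{1/2}$. We require $\sum_iW_i\succ0$, since otherwise the width can be reduced.

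Reshape the leading unit eigenvectors of $\mathcal H(W)$ into matrices $Y_1,Y_2,\ldots\in\mathbb R^{d\times k}$. Their columns are the estimated directions. We say that $W$ *detects* if $\|V^\top Y_1\|_F$ exceeds a positive constant with probability tending to one. We say that $W$ is *blind* if $\|V^\top Y_j\|_F\to0$ for every fixed $j$.

Width one is weighted Stack-SVD. The weighting $W_i\propto e_ie_i^\top$ is the first stage of SVD-Stack.

## 3 Analysis of a fixed weighting

Call a $k\times k$ matrix $g\succ0$ *admissible* if $g^{-1}\succ W_i$ for all $i$. For such $g$ set
$$D_i(g)=A_i(I-A_igA_i)^{-1}A_i=W_i+W_i(g^{-1}-W_i)^{-1}W_i .$$
As usual for Kronecker random matrices [1], the noise spectrum is described by a Dyson equation:
$$g^{-1}+\sum_ic_iD_i(g)=\lambda I.\tag{2}$$
By Lemma 3, the solution with $g(\lambda)\sim I/\lambda$ at infinity continues down to the upper edge $\lambda_+$ of that spectrum. We define the *edge matrices* and the *effective signal strength* of $W$ by
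$$S_i=\sqrt{c_i}\lim_{\lambda\downarrow\lambda_+}g^{1/2}D_i(g)g^{1/2},\qquad \rho(W)=\Big\|\sum_iS_i\otimes B_i\Big\|^2 .\tag{3}$$
The edge matrices depend on $W$ and the $c_i$, but not on the signal.

**Theorem 1.** *The edge matrices of any weighting $W$ exist, are PSD, and satisfy $\|\sum_iS_i\otimes S_i\|\le1$. If $\rho(W)>1$ then $W$ detects. If $\rho(W)<1$ then $W$ is blind.*

One need not solve (2), because the edge matrices can be prescribed.

**Proposition 1.** *Let $S_1,\ldots,S_M$ be PSD and suppose $\sum_iS_iNS_i=N$ for some $N\succ0$. Then*
$$W_i=\Lambda^{-1/2}S_i(S_i+\sqrt{c_i}\,I)^{-1}\Lambda^{-1/2},\qquad \Lambda=I+\sum_i\sqrt{c_i}\,S_i,\tag{4}$$
*is a weighting with $\lambda_+=1$ and edge matrices $S_i$.*

Taking $S_i=e_ie_i^\top$ gives the diagonal layout, with all tables rescaled to the same noise edge. Taking scalars $S_i=(c_i/\sum_jc_j)^{1/2}$ gives unweighted Stack-SVD. These choices recover the first two rows of Table 1.

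## 4 Optimally weighted stacks

For a PSD tuple $B$ and a symmetric matrix $N$, let $q_B(N)=\sum_i\operatorname{tr}(B_iNB_iN)$. Define
$$\rho_k=\max\{q_B(N):\ N\succeq0,\ \|N\|_F=1,\ \operatorname{rank}N\le k\},\qquad \rho_\star=\Big\|\sum_iB_i\otimes B_i\Big\|.\tag{5}$$
Lemma 1 shows that $\rho_k=\rho_\star$ for $k\ge r$. The $\rho_k$ are real analogues of the Schmidt-rank norms of quantum information theory [11].

**Theorem 2.** *The maximum of $\rho(W)$ over weightings of width at most $k$ is $\rho_k$. Moreover:*

*(a) Let the columns of $P$ be an orthonormal basis for the range of a maximizer in (5). The maximum is attained by (4) with $S_i=P^\top B_iP/\sqrt{\rho_k}$. This weighting detects whenever $\rho_k>1$.*

*(b) If $\rho_k<1$, then $\sup_W\|V^\top Y_j(W)\|_F\to0$ for every fixed $j$, where the supremum is over all weightings of width at most $k$.*

For $r=1$ the optimal weights are $W_i\propto\theta_i^2/(\theta_i^2+c_i\sqrt{\rho_1})$. At the threshold these agree with [2, Theorem 1].

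If the $W_i$ commute, then the $S_i$ are simultaneously diagonal and $\rho(W)\le\rho_1$. Any improvement on the scalar threshold therefore requires weights that do not commute.

A standard second-moment argument, in the style of [4], shows that $\rho_\star$ is the right benchmark.

**Proposition 2.** *Suppose the noise is Gaussian and $U_1,\ldots,U_M,V$ are independent and uniform. If $\rho_\star<1$, then every estimator $\hat V\in\mathbb O(d,r)$ satisfies $\mathbb E\|\hat V^\top V\|_F^2\to0$.*

We can now find the best angle in (1). As in the example of [2, Section 7.1], take two rank-one tables with common $\theta$ and $c$. Let their directions $z_1,z_2$ have inner product $s\in(0,1)$. SVD-Stack needs $\theta^4>c$, and unweighted Stack-SVD needs $\theta^4(1+s)^2>2c$. The optimal stack needs only $\theta^4(1+s^2)>c$. By (4), its angle is the angle between $\Lambda^{-1/2}z_1$ and $\Lambda^{-1/2}z_2$, which gives
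$$\cos\phi=\frac{s}{1+(1-s^2)\sqrt{c/(1+s^2)}}.$$
The tables should thus be stacked at a wider angle than the one between their signals.

## 5 Relative performance of narrow and wide stacks

Suppose every table gets $t$ times as many rows, with the same signal per row. Then $C_i$ and $c_i$ are multiplied by $t$, and so is every $\rho_k$. Hence $\rho_\star/\rho_k$ is the factor by which width $k$ inflates the required sample size.

**Theorem 3.** *For $1\le k\le r$, every instance satisfies*
$$\frac{\rho_\star}{\rho_k}\le\min\Big\{\frac{r+2}{k+2},\ \frac{1+\sqrt M}{2}\Big\}.$$

*(a) For every $r$, there is an instance with rank-one tables that attains the first bound for all $k\le r$ simultaneously.*

*(b) Fix $M$, $k$ and the $c_i$. The supremum of $\rho_\star/\rho_k$ over signals of all ranks is at least*
$$\frac{1+\sqrt M}{\Big(\sqrt{2+2/\sqrt M}+2\sqrt{\min\{k/\sqrt M,\,1\}}\Big)^2}\ \ge\ \frac{1+\sqrt M}{16}.$$
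*In particular, it equals $(1+o(1))\sqrt M/2$ when $M\to\infty$ with $k=o(\sqrt M)$.*

The worst-case cost of using one weight per table is therefore exactly $(r+2)/3$. The general comparison between Schmidt-rank norms gives the factor $r/k$ [11]. Our improvement uses the positivity of the $B_i$.

The gap can separate complete failure from nearly complete recovery. As in [2], we measure performance by $\|\hat V^\top V\|_F^2\in[0,r]$.

**Proposition 3.** *For every $r\ge2$ and $\varepsilon>0$, there is an instance with rank-one tables and Gaussian noise such that:*

*(a) SVD-Stack and Stack-SVD have performance tending to 0 under all weights, including data-dependent ones;*

*(b) for a stack of width $r$, the column space of $Y_1$ has performance at least $r(r-1)/(r+2)-\varepsilon$ with probability tending to one.*

Note that $r(r-1)/(r+2)>r-3$.

## 6 Choosing the weights

The best weighting of width $r$ comes from a top eigenvector of an $r^2\times r^2$ matrix. The best weighting of width one is much harder to find, even when all parameters are known.

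**Proposition 4.** *Given rational $C_i$ and $c_i$, with $M$ and $r$ part of the input, it is NP-hard to distinguish $\rho_1>1$ from $\rho_1<1$.*

Next we ask whether an optimal stack can ignore the alignment, as optimally weighted SVD-Stack does. Call the signal *irreducible* if the $B_i$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^r$. Two tables can be irreducible for any $r$: take $B_1$ diagonal with distinct positive entries and $B_2=\mathbf 1\mathbf 1^\top$.

**Theorem 4.** *For an irreducible signal, $\rho_1<\rho_2<\cdots<\rho_r$. If a weighting of width $k$ has $\rho(W)=\rho_\star$, then there is $O\in\mathbb O(k,r)$ such that*
$$S_iO=OB_i/\sqrt{\rho_\star}\quad\text{for all }i.$$
*Consequently, one weighting attains $\rho_\star$ for at most $k/r$ irreducible signals of rank $r$, up to a common scaling and orthogonal change of basis.*

**Corollary 1.** *Consider rank-one tables with known strengths. Put $a_i=\theta_i^4/c_i$, and suppose $\max_ia_i<1<\sum_ia_i$. A single weighting that detects at every alignment with $\rho_\star>1$ exists if and only if $M=2$.*

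The case $M=2$ is the phenomenon found in [8]. When nothing is known about the signal, running the two methods of [2] side by side is, in the worst case, within a constant of the best fixed choice.

**Corollary 2.** *Consider the diagonal layout of Section 3 and the scalar weighting $W_i=(1+\sqrt{Mc_i})^{-1}$. For every signal, one of the two has $\rho(W)\ge\rho_\star/\sqrt M$. Conversely, for any finite list of weightings, there is a signal for which all of them have $\rho(W)\le16\rho_\star/\sqrt M$.*

## 7 Discussion

Stack-SVD and SVD-Stack both use commuting weights, so neither can pass the threshold $\rho_1=1$. For a fully shared rank-one signal this costs nothing. For partially aligned signals it can cost a factor $(r+2)/3$ in sample size. For an irreducible signal, each added unit of width recovers part of the loss, until the width reaches $r$.

Apart from Proposition 3, our results concern thresholds. We do not determine the best overlap of a narrow stack above its threshold, or the behaviour at $\rho(W)=1$. The converse at width $k$ covers leading singular vectors of stacks, and not nonlinear preprocessing of the tables. The exact constant in Theorem 3(b) is open for widths of order $\sqrt M$ or more.

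# Supplementary Material

## A Proofs for a fixed weighting

### A.1 Preliminaries

We use two published results. For a symmetric random $p\times p$ matrix $F$, let $\sigma^2=\|\mathbb E(F-\mathbb EF)^2\|$, and let $v^2$ be the norm of the covariance matrix of its entries. Below, $K$ is a universal constant and $t\ge0$.

**Norm bound** ([3, Corollary 2.2 and Lemma 2.4], using [12]). If $F$ is centered Gaussian, then with probability at least $1-e^{-t^2}$,
$$\|F\|\le\inf_{Z\succ0}\lambda_{\max}\big(Z^{-1}+\mathbb E[FZF]\big)+K\big(\sqrt{v\sigma}(\log p)^{3/4}+vt\big).$$

**Spectrum universality** [7]. Let $F$ be a deterministic symmetric matrix plus a sum of independent centered symmetric matrices, each of norm at most $R$. Let $F'$ be Gaussian with the same mean and covariance. With probability at least $1-pe^{-t}$, the Hausdorff distance between their spectra is at most $K(vt^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt)$.

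We apply both to a rectangular matrix $L$ through its dilation $\begin{pmatrix}0&L^\top\\L&0\end{pmatrix}$.

We identify $\sum_iS_i\otimes B_i$ with the map $N\mapsto\sum_iB_iNS_i$. The next lemma is Haagerup's Cauchy–Schwarz inequality (see [15]), with the rank and the case of equality recorded.

**Lemma 1.** *Let $B$ and $S$ be PSD tuples of sizes $r$ and $k$. Let $N=P\Sigma O^\top\in\mathbb R^{r\times k}$ be a thin SVD with $\Sigma\succ0$, and put $N_1=P\Sigma P^\top$ and $N_2=O\Sigma O^\top$. Then*
$$\sum_i\operatorname{tr}(N^\top B_iNS_i)\le\sqrt{q_B(N_1)\,q_S(N_2)}.$$
*If both sides are equal and positive, then $P^\top B_iP=\sqrt{q_B(N_1)/q_S(N_2)}\;O^\top S_iO$ for all $i$. Moreover, $\sum_iB_i\otimes B_i$ has a PSD top eigenvector.*

*Proof.* Apply the Cauchy–Schwarz inequality to the tuples $(\Sigma^{1/2}P^\top B_iP\Sigma^{1/2})_i$ and $(\Sigma^{1/2}O^\top S_iO\Sigma^{1/2})_i$. For the last claim, take $S=B$ and let $N$ be a top eigenvector. Both $N_1$ and $N_2$ have the Frobenius norm of $N$, so they also maximize the Rayleigh quotient. ∎

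### A.2 The noise stack

In this subsection the noise is Gaussian. Let $\mathcal E$ be the stack of the $A_i\otimes E_i$, and let $\mathcal H_0=\mathcal E^\top\mathcal E$. For admissible $g$ write $h_i=(I-A_igA_i)^{-1}$. The arguments are unchanged if a fixed number of columns is removed from the $E_i$.

**Lemma 2.** *Let the $W_i$ be PSD. If $g$ is admissible and $g^{-1}+\sum_ic_iD_i(g)\preceq\lambda I$, then $\|\mathcal H_0\|\le\lambda+o_P(1)$.*

*Proof.* The dilation $F$ of $\mathcal E$ has $\sigma=O(1)$ and $v=O(d^{-1/2})$. Take $Z$ block diagonal, with blocks $\lambda^{1/2}g\otimes I_d$ and $\lambda^{-1/2}h_i\otimes I_{n_i}$. Up to $o(1)$, the matrix $Z^{-1}+\mathbb E[FZF]$ is block diagonal with blocks
$$\lambda^{-1/2}\Big(g^{-1}+\sum_ic_iD_i(g)\Big)\otimes I\quad\text{and}\quad\lambda^{1/2}(h_i^{-1}+A_igA_i)\otimes I.$$
Each is at most $\lambda^{1/2}I$, so the norm bound gives the claim. ∎

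Let $G=(\lambda-\mathcal H_0)^{-1}$, and let $g_d(\lambda)$ be its normalized partial trace over $\mathbb R^d$.

**Lemma 3.** *For every weighting there is a compactly supported measure $\mu$, with PSD values and total mass $I_k$, with the following properties. Put $\lambda_+=\max\operatorname{supp}\mu$ and $g(\lambda)=\int(\lambda-x)^{-1}\mu(dx)$.*

*(a) For $\lambda>\lambda_+$, the matrix $g(\lambda)$ is admissible and solves (2).*

*(b) For each fixed $j$, the $j$-th largest eigenvalue of $\mathcal H_0$ tends to $\lambda_+$.*

*(c) For $\lambda>\lambda_+$, the $k\times k$ diagonal blocks of $I+\mathcal EG\mathcal E^\top$ indexed by the rows of table $i$ converge uniformly to $h_i$.*

*(d) Both $g$ and $D_i(g)$ have finite limits as $\lambda\downarrow\lambda_+$, and $\|\sum_iS_i\otimes S_i\|\le1$.*

*Proof.* **Step 1: removing a row.** Fix $\lambda$ such that, for some $\epsilon>0$, we have $\|\mathcal H_0\|\le\lambda-\epsilon$ with probability tending to one. A row $e^\top$ of $E_i$ contributes $\xi\xi^\top$ to $\mathcal H_0$, where $\xi=A_i\otimes e$. Let $G^e$ be the resolvent without this term. It is independent of $e$. On the event above, $\|G^e\|\le1/\epsilon$ and $G-G^e$ has rank at most $k$. Concentration of Gaussian quadratic forms and a union bound give, uniformly over rows,
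$$(I\otimes e)^\top G^e(I\otimes e)=g_d+o_P(1).\tag{6}$$
The Woodbury identity gives
$$\xi^\top G=(I-\xi^\top G^e\xi)^{-1}\xi^\top G^e,\qquad I+\xi^\top G\xi=(I-\xi^\top G^e\xi)^{-1}.\tag{7}$$

**Step 2: large $\lambda$.** The norm $\|\mathcal H_0\|$ is bounded with probability tending to one. So for large $\lambda$, Step 1 applies and $\|g_d\|\le2/\lambda$. Taking partial traces in $\lambda G-I=\sum_e\xi\xi^\top G$ and using (6) and (7),
$$g_d=\lambda^{-1}\Big(I+\sum_ic_iD_i(g_d)g_d\Big)+o_P(1).$$
For large $\lambda$, the map on the right is a contraction of the ball $\|g\|\le2/\lambda$. Hence $g_d$ converges to its unique fixed point, which solves (2).

The $g_d$ are Stieltjes transforms of matrix-valued measures with bounded support. These measures therefore converge weakly to a deterministic $\mu$, and $k^{-1}\operatorname{tr}\mu$ is the limiting spectral law of $\mathcal H_0$.

**Step 3: continuation.** The function $g$ is decreasing on $(\lambda_+,\infty)$, so it is admissible on a maximal interval $(\lambda',\infty)$. There (2) holds by analyticity, and it gives $c_iD_i\preceq\lambda I$. If $\lambda'>\lambda_+$, then
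$$h_i=I+A_igA_i+A_igD_igA_i$$
stays bounded as $\lambda\downarrow\lambda'$. Admissibility would then extend past $\lambda'$, a contradiction. This proves (a).

Lemma 2 now gives $\|\mathcal H_0\|\le\lambda_++o_P(1)$, and weak convergence gives the lower bound in (b). Thus Step 1 applies to every $\lambda>\lambda_+$, with $g_d\to g$. Part (c) follows from (6) and (7).

**Step 4: the edge.** Admissibility gives $\operatorname{tr}(g\sum_iW_i)\le kM$, so $g$ is bounded. The $D_i$ are bounded by Step 3. Both are monotone in $\lambda$, so their limits exist.

Put $S_i(\lambda)=\sqrt{c_i}\,g^{1/2}D_ig^{1/2}$ and $J=-g^{-1/2}g'g^{-1/2}\succeq0$. Differentiating (2), with $D_i'=D_ig'D_i$, yields
$$J-\sum_iS_i(\lambda)JS_i(\lambda)=g.$$
Let $N\succeq0$ be a top eigenvector of $\sum_iS_i(\lambda)\otimes S_i(\lambda)$, with eigenvalue $\eta$. Pairing with $N$ gives $(1-\eta)\operatorname{tr}(NJ)=\operatorname{tr}(Ng)>0$. Hence $\eta<1$, and (d) follows in the limit. ∎

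By (d), the measure $\mu$ has no atom at $\lambda_+$. By (d) and (2), we also have $\lambda_+>0$.

### A.3 Proof of Theorem 1

The claims about the edge matrices follow from Lemma 3(d). Let $\mathcal X$ be the stack of the $A_i\otimes X_i$, let $\mathcal H=\mathcal X^\top\mathcal X$, and let $\Pi=I_k\otimes VV^\top$. We prove three facts.

- **(F1)** For each fixed $j$, the $j$-th singular value of $\mathcal X(I-\Pi)$ tends to $\sqrt{\lambda_+}$.
- **(F2)** If $\rho(W)>1$, then $\|\mathcal H\|\to\lambda_*$ for some $\lambda_*>\lambda_+$.
- **(F3)** If $\rho(W)<1$, then $\|\mathcal H+\kappa\Pi\|\le\lambda_++o_P(1)$ for some $\kappa>0$.

**Gaussian noise.** We reduce to a finite matrix, in the manner of [6]. Complete $V$ to an orthogonal matrix $[V,V_\perp]$. The matrices $X_iV_\perp$ are pure noise, and they are independent of the matrices $Z_i=X_iV$. Also $Z_i^\top Z_i\to C_i+c_iI$. Let $\mathcal E$ and $\mathcal Z$ be the stacks of the $A_i\otimes X_iV_\perp$ and the $A_i\otimes Z_i$. Then (F1) is Lemma 3(b).

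For $\lambda>\|\mathcal E\|^2$, the Schur complement of $\lambda-\mathcal H$ on the range of $\Pi$ is
$$\mathcal K_d(\lambda)=\lambda I-\mathcal Z^\top(I+\mathcal EG\mathcal E^\top)\mathcal Z.$$
By rotation invariance of the noise, its law is unchanged if each $Z_i$ is replaced by $O_iZ_i$, with independent Haar orthogonal $O_i$. For a bounded matrix $F$ and bounded vectors $x,y$,
$$x^\top O_i^\top FO_jy=\delta_{ij}\langle x,y\rangle\operatorname{tr}(F)/n_i+o_P(1).$$
Lemma 3(c) and (2) therefore give, for $\lambda>\lambda_+$,
$$\mathcal K_d(\lambda)\to\mathcal K(\lambda)=\lambda I-\sum_iD_i\otimes(C_i+c_iI)=g^{-1}\otimes I-\sum_iD_i\otimes C_i.\tag{8}$$
The first expression shows that $\mathcal K$ is strictly increasing. The second shows that its limit $\mathcal K(\lambda_+)$ is congruent to $I-\sum_iS_i\otimes B_i$.

If $\rho(W)>1$, then $\lambda_{\min}(\mathcal K(\lambda))$ changes sign at a unique $\lambda_*>\lambda_+$. For $\lambda>\|\mathcal E\|^2$, we have $\lambda-\mathcal H\succ0$ exactly when $\mathcal K_d(\lambda)\succ0$. This proves (F2).

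If $\rho(W)<1$, put $\kappa=\lambda_{\min}(\mathcal K(\lambda_+))>0$. For every $\lambda>\lambda_+$ we have $\mathcal K(\lambda)\succ\kappa I$. Hence $\lambda-\mathcal H-\kappa\Pi\succ0$ with probability tending to one, which proves (F3).

**General noise.** For small $\delta>0$, Assumption 2 implies that no entry of the $E_i$ exceeds $d^{-\delta}$ in absolute value, with probability tending to one. Truncating at this level, recentering and rescaling changes each $E_i$ by $o_P(1)$ in norm. Apply spectrum universality to
$$\mathcal X(I-\Pi),\qquad\mathcal X,\qquad\begin{pmatrix}\mathcal X\\\sqrt\kappa\,\Pi\end{pmatrix},$$
with $\sigma=O(1)$, $v=O(d^{-1/2})$, $R=O(d^{-\delta})$ and $t=2\log p$. This transfers (F2), (F3) and the upper bound in (F1).

Since $\mu$ has no atom at $\lambda_+$, every neighbourhood of $\lambda_+$ contains $j$ distinct points of its support. Each of these is within $o_P(1)$ of a squared singular value of $\mathcal X(I-\Pi)$. This transfers the lower bound in (F1).

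**Conclusion.** Let $y$ be the $j$-th unit eigenvector of $\mathcal H$, so that $\|\Pi y\|=\|V^\top Y_j\|_F$. For $j=1$,
$$\|\mathcal X\|\le\|\mathcal X\|\,\|\Pi y\|+\|\mathcal X(I-\Pi)\|.$$
If $\rho(W)>1$, then (F1) and (F2) give $\|\Pi y\|\ge1-\sqrt{\lambda_+/\lambda_*}-o_P(1)$.

For any fixed $j$, (F1) and interlacing give $y^\top\mathcal Hy\ge\lambda_+-o_P(1)$. If $\rho(W)<1$, then (F3) gives $\kappa\|\Pi y\|^2=o_P(1)$. ∎

### A.4 Proof of Proposition 1

The hypothesis forces $\sum_iS_i\succ0$, and hence $\sum_iW_i\succ0$. Put $T_i=S_i/\sqrt{c_i}$. For admissible $g$, write $\tilde g=\Lambda^{-1/2}g\Lambda^{-1/2}$ and $\tilde D_i=\Lambda^{1/2}D_i(g)\Lambda^{1/2}$. Equation (2) becomes
$$\tilde g^{-1}+\sum_ic_i\tilde D_i=\lambda\Lambda.$$
The choice $g=\Lambda$ is admissible and has $\tilde D_i=T_i$, so it solves this equation at $\lambda=1$. Lemmas 2 and 3(b) give $\lambda_+\le1$.

Now take $g=g(\lambda)$ with $\lambda>\lambda_+$, and put $\Delta=I-\tilde g$. The resolvent identity gives $T_i-\tilde D_i=T_i\Delta\tilde D_i=\tilde D_i\Delta T_i$. Therefore
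$$T_i-\tilde D_i=T_i\Delta T_i-T_i\Delta\tilde D_i\Delta T_i\preceq T_i\Delta T_i.$$
Also $\tilde g^{-1}-I=\Delta+\Delta\tilde g^{-1}\Delta$. Subtracting the equations for the two solutions,
$$\Delta+\Delta\tilde g^{-1}\Delta\preceq(\lambda-1)\Lambda+\sum_iS_i\Delta S_i.$$
Pairing with $N$ cancels the terms linear in $\Delta$ and leaves
$$0\le\operatorname{tr}(N\Delta\tilde g^{-1}\Delta)\le(\lambda-1)\operatorname{tr}(N\Lambda).$$
Thus $\lambda_+=1$, and $\Delta\to0$ as $\lambda\downarrow1$. So $g\to\Lambda$, and the edge matrices are $\sqrt{c_i}\,T_i=S_i$. ∎

## B Proofs for optimal weighting

### B.1 Proof of Theorem 2

**Upper bound.** Let $N$ be a unit top eigenvector of the PSD matrix $\sum_iS_i\otimes B_i$. In Lemma 1, the matrix $N_1$ has rank at most $k$, so $q_B(N_1)\le\rho_k$. Theorem 1 gives $q_S(N_2)\le1$. Hence $\rho(W)\le\rho_k$.

**Part (a).** Write a maximizer in (5) as $PNP^\top$ with $N\succ0$, and put $\tilde B_i=P^\top B_iP$. Then $N$ is a local maximizer of $q_{\tilde B}$ on the unit sphere of symmetric matrices. Hence $\sum_i\tilde B_iN\tilde B_i=\rho_kN$, and Proposition 1 applies to $S_i=\tilde B_i/\sqrt{\rho_k}$. Testing $\sum_iS_i\otimes B_i$ on $PN$ gives $\rho(W)\ge\rho_k$. Detection follows from Theorem 1.

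**Part (b).** Pad with zeros and rescale, so that $W$ ranges over the compact set of $k\times k$ PSD tuples with $\sum_i\|W_i\|=1$. By the upper bound, (F1) and (F3) hold at each $W$ in this set, with constants depending on $W$. This includes the case where $\sum_iW_i$ is singular. There $\mathcal H(W)$ is the direct sum of a narrower Gram matrix and zero, and we replace $\kappa$ by $\min\{\kappa,\lambda_+\}$.

Suppose $\|\mathcal H(W')-\mathcal H(W)\|\le\epsilon\kappa$, and let $y$ be a $j$-th unit eigenvector of $\mathcal H(W')$. Weyl's inequality gives $y^\top\mathcal H(W)y\ge\lambda_+-2\epsilon\kappa-o_P(1)$. By (F3), $\|\Pi y\|^2\le2\epsilon+o_P(1)$.

The $\|X_i\|$ are bounded with probability tending to one, so this holds uniformly on a deterministic neighbourhood of $W$. Finitely many such neighbourhoods cover the set, and $\epsilon$ is arbitrary. ∎

### B.2 Proof of Proposition 2

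Let $U$ be uniform on $\mathbb O(n,m)$, with $m$ fixed. Realize it as the polar factor of a matrix $Z$ with i.i.d. $\mathcal N(0,1/n)$ entries. Then $\mathbb E[Z\mid U]=s_nU$ with $s_n\to1$. Jensen's inequality gives, for every $F$,
$$\mathbb Ee^{\langle F,U\rangle}\le\exp\big(\|F\|_F^2/(2ns_n^2)\big).\tag{9}$$

Let $L$ be the likelihood ratio of the parameters $(U_i),V$ against pure noise, and let $\mathbb E_0$ denote expectation under pure noise. Primes denote an independent copy of the parameters. Put $\Gamma=V'^\top V$. Then
$$\mathbb E_0[LL']=\exp\Big(d\sum_i\langle U_i,\ U_i'\Theta_iR_i^\top\Gamma R_i\Theta_i\rangle\Big).$$
Fix $\rho_\star<a<b<1$. We have $\sum_i\operatorname{tr}(\Gamma^\top B_i\Gamma B_i)\le\rho_\star\|\Gamma\|_F^2$. So by (9), for large $d$ the average of the last display over the $U_i$ is at most $\exp(ad\|\Gamma\|_F^2/2)$.

Let $\Xi$ be a standard Gaussian $r\times r$ matrix. Applying (9) to $V$,
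$$\mathbb Ee^{bd\|\Gamma\|_F^2/2}=\mathbb Ee^{\sqrt{bd}\langle\Xi,\Gamma\rangle}\le\mathbb Ee^{b\|\Xi\|_F^2/(2s_d^2)}=O(1).$$
Let $\mathcal M$ be the average of $L\,VV^\top$ over the parameters. Then
$$\mathbb E_0\|\mathcal M\|_F^2\le\mathbb E\big[\|\Gamma\|_F^2e^{ad\|\Gamma\|_F^2/2}\big]=O(1/d).$$
Finally, $\mathbb E\|\hat V^\top V\|_F^2=\mathbb E_0\langle\hat V\hat V^\top,\mathcal M\rangle=O(d^{-1/2})$. ∎

## C Proofs for relative performance

### C.1 Proof of Theorem 3

Let $N\succeq0$ satisfy $\|N\|_F=1$ and $q_B(N)=\rho_\star$.

**The bound in $r$.** We may assume $k<r$. Let $Q$ be a uniformly random orthogonal projection of rank $k$ in $\mathbb R^r$. By invariance there are constants $\alpha,\beta$ such that, for all symmetric $F$,
$$\mathbb E\operatorname{tr}(FQFQ)=\alpha\operatorname{tr}F^2+\beta(\operatorname{tr}F)^2.$$
Taking $F=I$ and $F=e_1e_1^\top$ gives
$$\alpha+r\beta=\frac kr,\qquad\alpha+\beta=\frac{k(k+2)}{r(r+2)}.$$
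In particular $\beta\ge0$. For PSD $F$ we have $\operatorname{tr}F^2\le(\operatorname{tr}F)^2\le r\operatorname{tr}F^2$, so
$$\frac{k(k+2)}{r(r+2)}\operatorname{tr}F^2\le\mathbb E\operatorname{tr}(FQFQ)\le\frac kr\operatorname{tr}F^2.$$
The matrix $N'=N^{1/2}QN^{1/2}$ is PSD of rank at most $k$. Use the lower bound with $F=N^{1/2}B_iN^{1/2}$ and the upper bound with $F=N$:
$$\frac{k(k+2)}{r(r+2)}\rho_\star\le\mathbb E\,q_B(N')\le\rho_k\,\mathbb E\|N'\|_F^2\le\frac kr\rho_k.$$

**The bound in $M$.** It suffices to treat $k=1$. Let $\Gamma_{ij}=\operatorname{tr}(B_iNB_jN)$. This is the Gram matrix of the matrices $N^{1/2}B_iN^{1/2}$, and its eigenvalues $\gamma_1\ge\cdots\ge\gamma_M$ sum to $\rho_\star$. The inner products of these matrices with the unit vector $N$ are $m_j=\operatorname{tr}(NB_jN)$. Hence $\sum_jm_j^2\le\gamma_1$.

For PSD $F$, the spectral decomposition and the triangle inequality give $\sum_i(\operatorname{tr}B_iF)^2\le\rho_1(\operatorname{tr}F)^2$. Taking $F=NB_jN$ and summing over $j$,
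$$\sum_j\gamma_j^2=\sum_{i,j}\Gamma_{ij}^2\le\rho_1\sum_jm_j^2\le\rho_1\gamma_1.$$
Thus the vector $(\gamma_1-\rho_1/2,\gamma_2,\ldots,\gamma_M)$ has length at most $\rho_1/2$. Its coordinates sum to $\rho_\star-\rho_1/2$, which is therefore at most $\sqrt M\rho_1/2$.

**Part (a).** Let $z_1,\ldots,z_M\in\mathbb R^r$ be a spherical 4-design, meaning that averaging over these unit vectors integrates all polynomials of degree at most 4 on the sphere exactly. Such designs exist in every dimension [16]. Take $c_i=c$ and $C_i=\theta^2z_iz_i^\top$. For all $N$,
$$\sum_i(z_i^\top Nz_i)\,z_iz_i^\top=\frac M{r(r+2)}\big((\operatorname{tr}N)I+N+N^\top\big).\tag{10}$$
Under the constraints in (5), the largest value of $(\operatorname{tr}N)^2$ is $k$. Hence
$$\rho_k=\frac{\theta^4M(k+2)}{c\,r(r+2)},$$
and $\rho_\star/\rho_k=(r+2)/(k+2)$.

**Part (b).** We use a random signal, adapting an argument familiar from the theory of exact operator spaces [9]. Put $\alpha=M^{-1/2}$. Let $B_i=G_i^\top G_i$, where the $G_i$ are independent $\lceil\alpha r\rceil\times r$ matrices with i.i.d. $\mathcal N(0,1/r)$ entries, and let $r\to\infty$. Testing on $N=I/\sqrt r$ gives
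$$\rho_\star\ge M(\alpha+\alpha^2)-o_P(1)=1+\sqrt M-o_P(1).$$

Let $\mathcal S$ be the compact set of $k\times k$ PSD tuples with $\|\sum_iS_i\otimes S_i\|\le1$. By Theorems 1 and 2,
$$\sqrt{\rho_k}\le\max_{S\in\mathcal S}\Big\|\sum_iS_i\otimes G_i^\top G_i\Big\|.$$
Fix $S\in\mathcal S$ and put $\bar S=\alpha\sum_iS_i$. Every unit vector $z$ satisfies $\sum_i(z^\top S_iz)^2\le1$. By Cauchy–Schwarz,
$$S_j\preceq I,\qquad\bar S\preceq I,\qquad S_j+\bar S\preceq\sqrt{2+2\alpha}\,I.$$
Testing on $I/\sqrt k$ also gives $\sum_i\operatorname{tr}S_i^2\le k$. Together these imply $\alpha\sum_iS_i^2\preceq\eta^2I$, where $\eta^2=\min\{k\alpha,1\}$.

Apply Lemma 2 to the matrices $G_i$, with weights $S_i$, aspect ratios $\alpha$, and
$$g^{-1}=(\sqrt{2+2\alpha}+\eta)I-\bar S.$$
Since $g^{-1}-S_i\succeq\eta I$, this $g$ is admissible and $D_i(g)\preceq S_i+S_i^2/\eta$. Hence
$$\Big\|\sum_iS_i\otimes G_i^\top G_i\Big\|\le\sqrt{2+2\alpha}+2\eta+o_P(1).$$
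The $\|G_i\|$ are bounded with probability tending to one, so a finite net makes this bound uniform on $\mathcal S$. This proves (b), because $\sqrt{2+2\alpha}+2\eta\le4$. ∎

### C.2 Proof of Proposition 3

Take the design instance above, and put $b=\theta^2M/r$ and $\bar c=cM/r$. Then $\rho_\star=b^2/\bar c$ and $\rho_1=3\rho_\star/(r+2)$. Choose $b$ large, and then choose $c$ so that $\rho_\star$ is slightly below $(r+2)/3$. Thus $\rho_1<1<\rho_\star$.

**Part (a).** Stack-SVD is covered by Theorem 2(b). Since $\theta^4/c\le\rho_1<1$, every table is below its own threshold. By [2, Lemma 4], the top singular vectors of the tables are asymptotically orthogonal to $V$ and to one another. Their span, which contains the output of SVD-Stack, is therefore asymptotically orthogonal to $V$.

**Part (b).** Take $W_i=z_iz_i^\top$, so that $\sum_iW_i=(M/r)I$. Equation (2) has a solution $g=\gamma I$ with
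$$\frac1\gamma+\frac{\bar c}{1-\gamma}=\lambda.$$
By uniqueness for large $\lambda$ and analyticity, this is the solution of Lemma 3. As $\lambda$ ranges over $(\lambda_+,\infty)$, the value $\gamma$ ranges over $(0,(1+\sqrt{\bar c})^{-1})$.

By (8) and (10), the smallest eigenvalue of $\mathcal K(\lambda)$ is simple, has eigenvector $I_r/\sqrt r$, and equals $f(\lambda)=1/\gamma-b/(1-\gamma)$. It vanishes at $\gamma=1/(1+b)$, where
$$f'(\lambda_*)=\frac{\gamma^{-2}+b(1-\gamma)^{-2}}{\gamma^{-2}-\bar c(1-\gamma)^{-2}}=\frac{1+1/b}{1-1/\rho_\star}.$$

Let $x=\operatorname{vec}(V^\top Y_1)$ and $\hat\lambda=\|\mathcal H\|$. The remaining coordinates of the top eigenvector are $G\mathcal E^\top\mathcal Zx$. Hence $\mathcal K_d(\hat\lambda)x=0$ and $x^\top\mathcal K_d'(\hat\lambda)x=1$. The quadratic forms of $\mathcal K_d$ are concave in $\lambda$, so (8) holds locally uniformly, together with first derivatives. It follows that $(\operatorname{tr}V^\top Y_1)^2\to r/f'(\lambda_*)$.

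Let $\hat V$ be an orthonormal basis for the column space of $Y_1$. Cauchy–Schwarz gives
$$\|\hat V^\top V\|_F^2\ge(\operatorname{tr}V^\top Y_1)^2\to r\,\frac{1-1/\rho_\star}{1+1/b}.$$
The limit can be made arbitrarily close to $r(r-1)/(r+2)$. ∎

## D Proofs for the choice of weights

### D.1 Proof of Proposition 4

We adapt Nesterov's reduction [14]. Take a graph on $[r]$ with $m\ge1$ edges and clique number $\omega$. For each edge $\{j,l\}$, create two tables with $C=I\pm(e_je_l^\top+e_le_j^\top)$. Give all tables the same aspect ratio $c$. The Motzkin–Straus theorem [13] states that the maximum of $\sum_{\text{edges}}x_jx_l$ over the probability simplex is $(1-1/\omega)/2$. Therefore
$$c\rho_1=2m+8\max_{\|z\|=1}\sum_{\text{edges}}z_j^2z_l^2=2m+4(1-1/\omega).$$
For an integer $q\ge2$, set $c=2m+4\big(1-1/(q-\tfrac12)\big)$. Then $\rho_1>1$ if $\omega\ge q$, and $\rho_1<1$ otherwise. ∎

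### D.2 Proof of Theorem 4

We use one observation repeatedly. If $N\succeq0$ and $\sum_iB_iNB_i\preceq tN$ for some $t$, then the range of $N$ is invariant under every $B_i$.

**Strict increase.** Suppose $\rho_k=\rho_{k+1}$, and let $N$ attain $\rho_k$. For any vector $z$ and $\epsilon>0$,
$$q_B(N+\epsilon zz^\top)\le\rho_k\|N+\epsilon zz^\top\|_F^2.$$
The terms of order $\epsilon$ give $\sum_iB_iNB_i\preceq\rho_kN$. By irreducibility $N$ has rank $r$, so $k\ge r$.

**Equality case.** Suppose $\rho(W)=\rho_\star$. Apply Lemma 1 to a unit top eigenvector $P\Sigma O_0^\top$ of $\sum_iS_i\otimes B_i$. Equality holds there, with $q_B(N_1)=\rho_\star$ and $q_S(N_2)=1$. So $N_1$ and $N_2$ are top eigenvectors of $\sum_iB_i\otimes B_i$ and $\sum_iS_i\otimes S_i$ respectively.

By the observation, $P$ is square and the range of $O_0$ is invariant under every $S_i$. The equality case of Lemma 1 gives $O_0^\top S_iO_0=P^\top B_iP/\sqrt{\rho_\star}$. Now take $O=O_0P^\top$.

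**Counting.** Suppose $W$ attains $\rho_\star$ for two irreducible signals $B$ and $B'$ of rank $r$, both scaled so that $\rho_\star=1$. Let $O$ and $O'$ be the corresponding frames. Then $J=O'^\top O$ satisfies $JB_i=B_i'J$. The symmetric matrix $J^\top J$ commutes with every $B_i$, so it is scalar. Either $J=0$, or $B$ and $B'$ differ by an orthogonal change of basis. Inequivalent signals therefore occupy orthogonal $r$-dimensional subspaces of $\mathbb R^k$. ∎

### D.3 Proofs of the corollaries

*Proof of Corollary 1.* Let $K$ be the Gram matrix of the unit signal directions $z_i$. Then $\rho_\star(K)$ is the top eigenvalue of the matrix $(\sqrt{a_ia_j}K_{ij}^2)_{ij}$. When all off-diagonal entries of $K$ equal $s$, this eigenvalue runs from $\max_ia_i$ at $s=0$ to $\sum_ia_i$ at $s=1$. It therefore equals 1 at some $s_0\in(0,1)$. The corresponding matrix $K^0$ is positive definite.

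Let $M=2$, and use the weighting of Theorem 2(a) for $K^0$ with $k=2$. At an alignment $K$, the quantity $\sqrt{\rho(W)}$ is the top eigenvalue of $(\sqrt{a_ia_j}K^0_{ij}K_{ij})_{ij}$. This exceeds 1 exactly when $|K_{12}|>s_0$, that is, when $\rho_\star(K)>1$.

Let $M\ge3$. By the Perron–Frobenius theorem, $\rho_\star$ is smooth near $K^0$, with positive derivatives in the off-diagonal entries. The level set $\rho_\star=1$ near $K^0$ thus has dimension $\binom M2-1>0$, and each of its points is a limit of alignments with $\rho_\star>1$.

These signals are irreducible, because no two of the $z_i$ are orthogonal. They are pairwise inequivalent, because $\operatorname{tr}(B_iB_j)=\sqrt{a_ia_j}K_{ij}^2$. Suppose one weighting detects whenever $\rho_\star>1$. By Theorem 1 and continuity, $\rho(W)\ge1$ on the whole level set, and equality holds by Theorem 2. This contradicts the last claim of Theorem 4. ∎

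*Proof of Corollary 2.* Rescaling a weighting does not change its edge matrices. By Proposition 1, the two weightings have edge matrices $e_ie_i^\top$ and $M^{-1/2}$. Their effective strengths are $\rho'=\max_i\|B_i\|^2$ and $\rho''=\|\sum_iB_i\|^2/M$. Since $B_i\otimes B_i\preceq\sqrt{\rho'}\,I\otimes B_i$,
$$\rho_\star\le\sqrt{M\rho'\rho''}\le\sqrt M\max\{\rho',\rho''\}.$$
For the converse, apply Theorems 2 and 3(b), with $k$ the largest width in the list. ∎
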